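# Efficient Estimation of Heterogeneous Panel Dynamics When the Parametric Model Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample means, autocovariances, and autocorrelations describe each unit of a panel without a model, but they can be far less precise than maximum likelihood under the true model. This paper shows that the cross section can remove this loss. We consider $N$ independent units with stationary mixing series of length $T$, under moment conditions, and construct a single estimator from least squares and sample splitting. Suppose that the laws of the units form an identified regular family with smoothness $s>1$, indexed by a continuously distributed parameter in a compact subset of $\mathbb R^d$. The family, $d$, and $s$ are all unknown. If $N/T^{d/(2s)}\to\infty$, the estimator attains the Cramér–Rao bound of the true family in mean square across units, and its unit-specific variances can be estimated consistently. For non-integer $s$, no estimator of the first-order autocorrelation is efficient in all such families under a weaker condition. For $s\ge2$, the entire autocorrelation function is estimated efficiently at rate $\sqrt T$ if $N/T^{d/(2s)+1/(2\beta)}\to\infty$, where $\beta>1$ measures its decay. This condition is also necessary when $s$ is not an integer and $\beta>5/2$.

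## 1 Introduction

A researcher who studies heterogeneous price or income dynamics must decide whether to specify a model. Okui and Yanagi (2019) develop an approach that needs none. They compute the sample mean, autocovariances, and autocorrelations of every unit and study their cross-sectional distributions. This protects against misspecification, but the protection can be expensive. In a Gaussian first-order autoregression with coefficient $1/2$, the fourth-order sample autocorrelation has asymptotic variance $1.63/T$, against $0.19/T$ for maximum likelihood. For the entire autocorrelation function, even the rates of convergence differ.

We ask whether this cost must be paid in a panel. Suppose that the units follow a common parametric model with unit-specific parameters, and that the researcher does not know what the model is. It may be nonlinear, non-Gaussian, and non-Markov, and its number of parameters is unknown. We construct one estimator that has the first-order expansion of the efficient estimator in the true model. The model must be identified, regular, and mixing, and its parameter must be continuously distributed on a compact set.

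We also determine how many units are needed. If the model has $d$ unit-specific parameters and smoothness $s>1$ in them, the condition for means, autocovariances, and autocorrelations is

$$N/T^{d/(2s)}\to\infty .$$

There is no upper bound on $N$. In an infinitely smooth model, $N\ge T^\epsilon$ suffices for any $\epsilon>0$. For non-integer $s$, the condition is necessary: if it fails, every estimator of the first-order autocorrelation is inefficient in some fixed Gaussian model of that dimension and smoothness.

The result extends to objects that a single series cannot deliver at rate $\sqrt T$ without a model. Suppose that the autocorrelations beyond lag $M$ have $\ell^2$ norm $O(M^{-\beta})$, with $\beta>1$ and $s\ge2$. The entire autocorrelation function is then estimated efficiently when $N/T^{d/(2s)+1/(2\beta)}\to\infty$. This condition is necessary for non-integer $s$ and $\beta>5/2$. We also give standard errors, and a risk bound that remains valid when no finite-dimensional model exists.

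The argument has two parts. First, time averages of finitely many trigonometric functions of the data carry almost all of the Fisher information in any regular mixing model. Some smooth function of these averages is therefore almost efficient. Second, this unknown function can be learned across units. An ordinary estimate from a held-out part of each series serves as the dependent variable in a local polynomial regression. The likelihood, the unit-specific parameters, and their dimension are never estimated.

Our efficiency results are first-order asymptotic statements for a fixed model. They concern the mean squared error across units and do not protect every atypical unit. We do not study finite-sample performance.

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 describe the setting and the procedures. Section 5 proves efficiency, Section 6 gives the necessary condition, and Section 7 treats inference. Section 8 concludes. All proofs are in Appendix A.

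## 2 Related studies

Our setting is that of Okui and Yanagi (2019). They, Okui and Yanagi (2020), and Jochmans and Weidner (2024) study how noise in the unit-level estimates biases estimators of their distribution. We study how small this noise can be made.

Efficiency under an unknown component of a model is the subject of adaptive estimation (Stein, 1956; Bickel, 1982; Kreiss, 1987). There the regression or autoregressive structure is specified and the error density is unknown. Here the whole family is unknown.

Borrowing information across units is the empirical Bayes idea of Robbins (1956). Gu and Koenker (2017), Liu, Moon, and Schorfheide (2020), and Song, Lee, and Ng (2026) apply it to dynamic panels with a specified likelihood. Chen, Deb, and Ignatiadis (2026) allow non-normal data, with benchmarks that observe a unit's average. Our benchmark knows the likelihood and uses the entire series.

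The closest method is that of Ignatiadis, Saha, Sun, and Muralidharan (2023); see also Coey and Cunningham (2019). With independent replicates, they regress a held-out observation on the order statistics of the others, and their examples include location families with an unknown noise density. We take the held-out regression from this work. Our contribution is efficiency in general unknown dynamic families, with the exact condition on $N$ and $T$.

Bonhomme, Lamadon, and Manresa (2022) group units by moments that are injective in a low-dimensional latent variable, and then estimate a specified model. Our grouping step rests on the same idea. Aamari and Levrard (2019) show that a $d$-dimensional manifold of smoothness $s$ can be recovered from $N$ points at rate $N^{-s/d}$, up to logarithms. Equating this rate with $T^{-1/2}$ gives our first exponent.

Finally, Feuerverger and McDunnough (1981) and Feuerverger (1990) show that matching characteristic functions can approach the efficiency of maximum likelihood when the model is known. Lemma 3 is a version of their observation for mixing processes.

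## 3 Settings

We observe scalar variables $y_{it}$ for $i=1,\dots,N$ and $t=1,\dots,T$. Unit $i$ draws an unobserved effect $\alpha_i$ and then a stationary series from a law $P_{\alpha_i}$. We write $E_\alpha$ for expectation under $P_\alpha$. The mean, autocovariances, and autocorrelations of unit $i$ are $\mu_i$, $\gamma_{k,i}$, and $\rho_{k,i}$.

The quantity of interest is a finite or infinite vector $\xi_i=\xi(\alpha_i)\in\ell^2$, with coordinates $\xi_{il}$. Each coordinate has an ordinary estimator $\hat\xi_{il}$ that can be computed from any sufficiently long block of consecutive observations.

**Example 1.** The vector $\xi_i$ is a fixed list of means, autocovariances, and autocorrelations. On a block of length $m$, the ordinary estimators are $\bar y$, $\hat\gamma_k=(m-k)^{-1}\sum_{t=k+1}^m(y_t-\bar y)(y_{t-k}-\bar y)$, and $\hat\rho_k=\hat\gamma_k/\hat\gamma_0$, with $0/0=0$.

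**Example 2.** The vector $\xi_i$ is the entire sequence $(\gamma_{0,i},\gamma_{1,i},\dots)$ or $(\rho_{1,i},\rho_{2,i},\dots)$.

**Example 3.** Suppose that $(y_{it},y_{i,t+1})$ has a square-integrable density on $[0,1]^2$ given $\alpha_i$. Let $\xi_i$ collect its coefficients in the product cosine basis, estimated by time averages. For a first-order Markov process, this vector determines the full nonlinear dynamics.

We measure the accuracy of an estimator $\check\xi=(\check\xi_1,\dots,\check\xi_N)$, which may use the whole panel, by

$$\mathcal R(\check\xi):=\Big(\frac1N\sum_{i=1}^NE\|\check\xi_i-\xi_i\|^2\Big)^{1/2}.$$

All limits are along an arbitrary sequence of pairs $(N,T)$ with $T\to\infty$. The family $\{P_\alpha\}$ and the distribution of $\alpha_i$ are fixed.

## 4 Procedures

List as $b_1,b_2,\dots$ the functions

$$\cos(\lambda_1y_t+\dots+\lambda_Ly_{t+L-1}),\qquad \sin(\lambda_1y_t+\dots+\lambda_Ly_{t+L-1}),\qquad L\ge1,\ \lambda\in\mathbb Q^L,$$

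in such a way that $b_k$ involves at most $k$ consecutive observations. We call their finite linear combinations trigonometric polynomials.

Let $\Lambda=\lfloor\log T\rfloor$, $m_0=\lfloor T/\Lambda\rfloor$, and $T_0=T-2m_0$. If $\xi_i$ has finitely many coordinates, let $\mathcal M$ contain only their number. Otherwise, let $\mathcal M$ contain the integers $1,2,4,\dots$ not exceeding $\min(\sqrt T,N)/\Lambda^5$. Put $\bar M=\max\mathcal M$. These grids are chosen for convenience in the proofs.

For each $j\in\{5,\dots,\Lambda\}$, $h\in\{2^{-1},\dots,2^{-\Lambda}\}$, and $M\in\mathcal M$, set $m=\lfloor T/j\rfloor$ and compute a candidate estimator as follows.

1. From the first $T_0-2m$ periods, compute the vector $X_i\in\mathbb R^j$ of time averages of $b_1,\dots,b_j$.
2. From periods $T_0-m+1,\dots,T_0$, compute the ordinary estimates $Y_{il}$ of $\xi_{il}$ for $l\le M$.
3. Partition $\mathbb R^j$ into cubes of side $h$, and group the units by the cube that contains $X_i$. Within each group, regress $Y_{il}$ on the monomials in $X_i$ of degree at most $j$.
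4. Estimate $\xi_{il}$ by its least squares fitted value if $l\le M$, and by zero otherwise.

Fitted values are orthogonal projections, so collinearity causes no difficulty. For each $M\in\mathcal M$, we also include a unit-by-unit candidate. It consists of the ordinary estimates of the first $M$ coordinates from the first $T_0$ periods, followed by zeros. Denote all candidates by $\{\tilde\xi^c:c\in\mathcal C\}$.

Let $Y^0_{il}$ be the ordinary estimates from the last $m_0$ periods. Our estimator $\tilde\xi$ is the candidate that minimizes

$$\sum_{i=1}^N\sum_{l\le\bar M}(Y^0_{il}-\tilde\xi^c_{il})^2,$$

with ties broken in a fixed order.

## 5 Asymptotic analysis

### 5.1 Assumptions

Throughout, $B$ is a finite constant that the researcher need not know.

**Assumption 1.** The effect $\alpha_i$ takes values in a Polish space, and the pairs $(\alpha_i,\{y_{it}\}_t)$ are i.i.d. across $i$.

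**Assumption 2.** Under every $P_\alpha$, the series is strictly stationary, with strong mixing coefficients bounded by a common nonincreasing sequence $a(k)\le1$. For some $\delta>0$,

$$E_\alpha|y_t|^{8+\delta}\le B\quad\text{and}\quad\sum_{k\ge0}(k+1)a(k)^{\delta/(8+\delta)}<\infty.$$

**Assumption 3.** a) For all $\alpha$, all sufficiently large block lengths $m$, and all $l\le m/2$,

$$|E_\alpha\hat\xi_l-\xi_l(\alpha)|\le \frac Bm,\qquad E_\alpha(\hat\xi_l-\xi_l(\alpha))^2\le\frac Bm,\qquad E_\alpha(\hat\xi_l-\xi_l(\alpha))^4\le\frac{Bl^2}{m^2}.$$

b) Either $\xi$ has finitely many coordinates, in which case we set $\beta=\infty$, or $\sum_{l>M}\xi_l(\alpha)^2\le BM^{-2\beta}$ and $\|\xi(\alpha)\|\le B$ for some $\beta>1$ and all $\alpha$ and $M\ge1$.

These assumptions impose no model. Lemma 1 shows that Assumption 2 implies Assumption 3.a in Examples 1–3, provided that $\gamma_{0,i}$ is bounded away from zero when autocorrelations are involved.

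The next assumption describes the unknown model. A function is $C^s$ if its derivatives of order $p=\lceil s\rceil-1$ exist and are locally Hölder continuous with exponent $s-p$.

**Assumption 4.** a) The effect $\alpha_i$ takes values in a compact set $A\subset\mathbb R^d$, $d\ge1$, whose boundary has Lebesgue measure zero. It has a density $\pi$ that is bounded away from zero on $A$. The laws $P_\alpha$ are defined on an open set $U\supset A$ and are distinct for distinct points of $A$.

b) The maps $\alpha\mapsto\xi(\alpha)\in\ell^2$ and $\alpha\mapsto E_\alpha b_k$, $k\ge1$, are $C^s$ on $U$ for some $s>1$. If $\beta<\infty$, then $s\ge2$.

c) For each $T$, the law of $(y_1,\dots,y_T)$ has a density whose square root is continuously differentiable as a map from $U$ to $L^2$. Denote the score by $S_T$ and the information matrix by $\mathcal I_T(\alpha)=E_\alpha S_TS_T^\top$.

d) On $A$, the matrices $\mathcal I_T(\alpha)/T$ are uniformly bounded and converge pointwise to a continuous positive definite matrix $\mathcal I(\alpha)$. For each $\alpha\in A$, the sequence $|S_T|^2/T$ is uniformly integrable under $P_\alpha$.

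The condition on $E_\alpha b_k$ says that the finite-dimensional characteristic functions are smooth in the parameter. Conditions c) and d) are the usual regularity conditions for an information bound.

For example, Assumptions 2 and 4 cover Gaussian ARMA models with heterogeneous means, scales, and coefficients on compact subsets of the causal, invertible, and identified region. They also cover identified Markov models on $[0,1]$ with nonsingular information whose transition densities are bounded, bounded away from zero, and $C^s$ in $\alpha$ in the supremum norm. Features shared by all units, such as an error density or a link function, are part of the unknown family and do not count toward $d$.

### 5.2 A risk bound without a model

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $N\ge(\log T)^6$. Then*

$$\mathcal R(\tilde\xi)\le\min_{c\in\mathcal C}\mathcal R(\tilde\xi^c)+O\big((T\log T)^{-1/2}\big).$$

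The theorem allows $\alpha_i$ to be infinite-dimensional. In Example 1, $T$ times the mean squared error of the ordinary estimator converges, and $T_0/T\to1$. Our estimator is therefore no worse to first order than the sample statistics, whether or not a parametric model exists.

### 5.3 Efficiency

Let $\dot\xi(\alpha):\mathbb R^d\to\ell^2$ be the derivative of $\xi$, and let $S_{iT}$ be the score of unit $i$ at $\alpha_i$. Define

$$\Delta_i:=\dot\xi(\alpha_i)\,\mathcal I(\alpha_i)^{-1}\frac{S_{iT}}{\sqrt T},\qquad v_l(\alpha):=\nabla\xi_l(\alpha)^\top\mathcal I(\alpha)^{-1}\nabla\xi_l(\alpha),\qquad \mathcal V:=E\sum_lv_l(\alpha_i).$$

Thus $v_l(\alpha_i)/T$ is the asymptotic Cramér–Rao bound for $\xi_{il}$ when the model is known. We call an estimator $\check\xi$ *efficient* if

$$\frac1N\sum_{i=1}^NE\big\|\sqrt T(\check\xi_i-\xi_i)-\Delta_i\big\|^2\to0. \tag{1}$$

Let

$$\kappa:=\frac d{2s}+\frac1{2\beta}.$$

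The following is our main result.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*a) Every estimator, including one that uses knowledge of $\{P_\alpha\}$ and $\pi$, satisfies $\liminf T\mathcal R(\check\xi)^2\ge\mathcal V$. It is efficient if and only if $T\mathcal R(\check\xi)^2\to\mathcal V$.*

*b) If $N/T^\kappa\to\infty$, the estimator $\tilde\xi$ is efficient.*

Part a) is a form of the van Trees inequality (Gill and Levit, 1995) and fixes the benchmark. Part b) shows that one procedure attains this benchmark for all $d$, $s$, and $\beta$ and all families that satisfy the assumptions. Because the procedure treats units symmetrically, the delta method gives the following.

**Corollary 1.** *Suppose that the conditions of Theorem 2.b hold. Suppose also that the maximum likelihood estimator $\hat\alpha_i$ in the true model satisfies $\sqrt T(\hat\alpha_i-\alpha_i)=\mathcal I(\alpha_i)^{-1}S_{iT}/\sqrt T+o_p(1)$. Then $\sqrt T\|\tilde\xi_i-\xi(\hat\alpha_i)\|\to0$ in probability for each $i$.*

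We briefly explain the condition on $N$. There is a $C^s$ function $F$ for which $F(X_i)$ is almost efficient. Polynomials approximate it within $O(h^s)$ on each cube, so $h$ must be a small multiple of $T^{-1/(2s)}$. Similarly, $M$ must be a large multiple of $T^{1/(2\beta)}$. The vectors $X_i$ lie near a $d$-dimensional surface, so almost all of them fall in $O(h^{-d})$ cubes. The regressions thus add a mean squared error of order $Mh^{-d}/(NT)$, which is $o(1/T)$ when $N/T^\kappa\to\infty$. The number of regressors affects only the constant, which is why using more moments does not change the exponent.

## 6 Necessity of the condition on N and T

The condition in Theorem 2.b cannot be relaxed by using another estimator, even if $d$, $s$, and $\beta$ are known and the data are known to be Gaussian.

**Theorem 3.** *Let $d\ge1$ and let $s$ be a non-integer. Consider either of the following cases:*

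*(i) $\xi_i=\rho_{1,i}$, $s>1$, and $\beta=\infty$;*

*(ii) $\xi_i=(\rho_{1,i},\rho_{2,i},\dots)$, $s>2$, and $5/2<\beta<\infty$.*

*Suppose that $N/T^\kappa$ does not tend to infinity. For every sequence of estimators, there is a Gaussian model under which the sequence is not efficient. This model does not depend on $(N,T)$ and satisfies Assumptions 1–4 with the given $d$, $s$, and $\beta$.*

In these two cases, an estimator that is efficient in all models exists if and only if $N/T^\kappa\to\infty$. Both directions concern fixed models.

**Remark 1.** For integer $s$, applying Theorem 3 with a slightly larger non-integer smoothness shows that the exponent $\kappa$ cannot be lowered. We do not determine the exact boundary in that case, and we make no necessity claim for $\beta\le5/2$.

## 7 Inference

Fix a coordinate $l$. The variance $v_l(\alpha_i)$ depends on the unknown likelihood, but it can be estimated by splitting the panel. Let $T'=\lfloor(T-\sqrt T)/2\rfloor$. Apply the procedure of Section 4 separately to the first and the last $T'$ periods, obtaining $\tilde\xi^{(1)}$ and $\tilde\xi^{(2)}$. Set

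$$W_i:=\frac{T'}2\big(\tilde\xi^{(1)}_{il}-\tilde\xi^{(2)}_{il}\big)^2.$$

Let $q=\lfloor\log\log T\rfloor$. Group the units by their full-sample averages of $b_1,\dots,b_q$, using a grid of side $1/q$ with an independent uniform random shift. Let $\hat v_i$ be the average of $W_{i'}$ over the units $i'$ in the group of $i$.

**Theorem 4.** *Suppose that the conditions of Theorem 2.b hold. Then $E|\hat v_i-v_l(\alpha_i)|\to0$. Suppose in addition that $v_l(\alpha_i)>0$ almost surely and that $S_T/\sqrt T$ converges in distribution to $\mathcal N(0,\mathcal I(\alpha))$ under each $P_\alpha$, $\alpha\in A$. Then, for every $z>0$,*

$$\Pr\Big(|\tilde\xi_{il}-\xi_{il}|\le z\sqrt{\hat v_i/T}\ \Big|\ \alpha_i\Big)\xrightarrow{\,p\,}\Pr\big(|\mathcal N(0,1)|\le z\big).$$

The resulting intervals have the first-order length of Wald intervals based on the true likelihood.

## 8 Conclusion

For a regular finite-dimensional family of mixing dynamics, a sufficiently large cross section is a first-order substitute for knowledge of the model. One least squares procedure attains the information bound of every such family, and the required growth of $N$ is exact in the cases covered by Theorem 3.

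**Future work.** Our assumptions exclude dependence across units, roots close to unity, and nonregular models. It would also be useful to design a smaller set of regressors for moderate $T$ and to examine its finite-sample performance.

## A Appendix: Proofs and technical lemmas

We write $C$ for a constant that does not depend on $N$ or $T$. For arrays of vectors, let $\langle x,z\rangle_N=N^{-1}\sum_i\langle x_i,z_i\rangle$, with norm $\|\cdot\|_N$. Let $\xi^{[M]}$ denote $\xi$ with the coordinates beyond $M$ set to zero.

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

Let $\mathcal G$ be generated by all the effects and the first $T_0$ periods. By Lemma 2, $Y^0=\xi^{[\bar M]}+u+r$. Given $\mathcal G$, the vectors $u_i$ are independent and centered, and

$$E(\|u_i\|^2\mid\mathcal G)\le C\bar M/m_0,\qquad E\|r\|_N^2\le C\bar M^2/m_0^2.$$

The arrays $D_c=\tilde\xi^c-\xi^{[\bar M]}$ are $\mathcal G$-measurable. With $0/0=0$, put

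$$\zeta=\|r\|_N+\max_{c\in\mathcal C}\frac{|\langle u,D_c\rangle_N|}{\|D_c\|_N}.$$

Each ratio has conditional second moment at most $C\bar M/(m_0N)$. Since $|\mathcal C|\le C\Lambda^3$ and $\bar M\le C\min(\sqrt T,N)/\Lambda^5$,

$$E\zeta^2\le C\Big(\frac{\bar M^2}{m_0^2}+\frac{\Lambda^3\bar M}{m_0N}\Big)\le\frac C{T\Lambda}.$$

The selected index $\hat c$ satisfies, for every $c$,

$$\|D_{\hat c}\|_N^2-\|D_c\|_N^2\le2\langle u+r,D_{\hat c}-D_c\rangle_N\le2\zeta\big(\|D_{\hat c}\|_N+\|D_c\|_N\big).$$

Hence $\|D_{\hat c}\|_N\le\|D_c\|_N+2\zeta$. The error in the coordinates beyond $\bar M$ is common to all candidates and orthogonal to every $D_c$. It follows that $\|\tilde\xi-\xi\|_N\le\|\tilde\xi^c-\xi\|_N+2\zeta$. Minkowski's inequality completes the proof. ∎

#### A.1.2 Proof of Theorem 2

*Part a).* Consider any subsequence on which $T\mathcal R(\check\xi)^2$ is bounded. Draw the index $i$ uniformly at random. The index and the other units are independent of the selected unit's effect and series. We may therefore regard $\check\xi_i$ as a randomized estimator based on one series, and we drop $i$. Put $R=\sqrt T(\check\xi-\xi(\alpha))$.

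Let $f$ be a smooth $\mathbb R^d$-valued function with compact support in the interior of $A$. For a bounded statistic $Z$, Assumption 4.c gives $\nabla E_\alpha Z=E_\alpha ZS_T$ and $E_\alpha S_T=0$. Integration by parts yields

$$\int E_\alpha\big[(Z-\xi_l)f^\top S_T\big]\,d\alpha=\int f^\top\nabla\xi_l\,d\alpha-\int E_\alpha(Z-\xi_l)\,\operatorname{div}f\,d\alpha.$$

Because $\pi$ is bounded below and $\mathcal I_T$ is bounded, this identity extends by truncation to $Z=\check\xi_l$. The last integral then tends to zero. Thus, for $w_l=f/\pi$,

$$E\big[R_l\,w_l(\alpha)^\top S_T/\sqrt T\big]\to E\big[w_l(\alpha)^\top\nabla\xi_l(\alpha)\big]. \tag{2}$$

Functions of the form $f/\pi$ are dense in $L^2(\pi;\mathbb R^d)$, because a function orthogonal to all of them vanishes almost everywhere in the interior of $A$. Summed over $l$, both sides of (2) are linear in $(w_l)_l$ and bounded by $C(\sum_lE|w_l|^2)^{1/2}$, uniformly in $T$. The summed convergence therefore holds for every square-summable family $(w_l)_l$.

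Taking $w_l=\mathcal I^{-1}\nabla\xi_l$ gives $E\langle R,\Delta\rangle\to\mathcal V$. Dominated convergence gives $E\|\Delta\|^2\to\mathcal V$. Consequently,

$$E\|R-\Delta\|^2=T\mathcal R(\check\xi)^2-\mathcal V+o(1).$$

Since (1) itself implies that $T\mathcal R(\check\xi)^2$ is bounded, part a) follows.

*Part b).* Fix $\varepsilon>0$, and take $J$ and $F$ from Lemma 4. Fix an integer $j\ge\max(J,s,5)$, and regard $F$ as a function on $\mathbb R^j$. Constants below may depend on $\varepsilon$ and $j$.

Consider the candidate $c=(j,h,M)$. Let $\Pi$ be the $N\times N$ projection matrix of the regressions in step 3, so that $\tilde\xi^c=\Pi Y$. Apply Lemma 2, conditioning on the effects and the first $T_0-2m$ periods, to write $Y=\xi^{[M]}+u+r$. Then

$$\|\tilde\xi^c-\xi\|_N\le\|\xi^{[M]}-\Pi\xi^{[M]}\|_N+\|\Pi u\|_N+\|r\|_N+\|\xi-\xi^{[M]}\|_N. \tag{3}$$

On each cube, $F$ is within $Ch^s$ of a Taylor polynomial of degree at most $j$. By the least squares property, the first term on the right of (3) is at most $\|F(X)-\xi\|_N+Ch^s$. The averages $X_i$ use $T(1-2/j+o(1))$ periods, so Lemma 4 gives

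$$\limsup T\,E\|F(X)-\xi\|_N^2\le\frac{\mathcal V+\varepsilon}{1-2/j}.$$

The matrix $\Pi$ is determined by the conditioning variables. Conditional independence and the conditional variance bound in Lemma 2 imply

$$E\|\Pi u\|_N^2=\frac1N\sum_iE\big[\Pi_{ii}\|u_i\|^2\big]\le\frac{CM}{NT}\,E\operatorname{rank}\Pi.$$

The map $x(\alpha)=E_\alpha X_i$ is Lipschitz on $A$. Hence at most $Ch^{-d}$ cubes lie within distance $h$ of $x(A)$, and each contributes at most $\binom{2j}j$ to the rank. The remaining cubes contribute at most the number of units with $|X_i-x(\alpha_i)|>h$. Inequality (7) below gives $E|X_i-x(\alpha_i)|^4\le CT^{-2}$. Therefore

$$E\operatorname{rank}\Pi\le C\Big(h^{-d}+\frac N{T^2h^4}\Big).$$

Also, $E\|r\|_N^2\le CM^2/T^2$. Collecting these bounds,

$$\sqrt T\,\mathcal R(\tilde\xi^c)\le\Big(\frac{\mathcal V+\varepsilon}{1-2/j}\Big)^{1/2}+o(1)+C\Big[\sqrt Th^s+\sqrt TM^{-\beta}+\Big(\frac M{Nh^d}\Big)^{1/2}+\frac{\sqrt M}{Th^2}+\frac M{\sqrt T}\Big]. \tag{4}$$

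When $\beta=\infty$, $M$ is fixed and the second term in brackets is absent.

Fix $\theta\in(0,1)$. Choose $h$ within a factor of two of $\theta T^{-1/(2s)}$. If $\beta<\infty$, choose $M$ within a factor of two of $\theta^{-1}T^{1/(2\beta)}$. These values eventually belong to the grids, because $s>1$, $\beta>1$, and $N/T^\kappa\to\infty$.

The first two terms in brackets are at most $C\theta$. The third is $O((T^\kappa/N)^{1/2})$. The fourth is $O(T^{1/(4\beta)+1/s-1})$, which vanishes by the restrictions on $s$ in Assumption 4.b. The fifth also vanishes. Theorem 1 now gives

$$\limsup\sqrt T\,\mathcal R(\tilde\xi)\le\Big(\frac{\mathcal V+\varepsilon}{1-2/j}\Big)^{1/2}+C\theta.$$

The left side does not depend on $\theta$, $j$, or $\varepsilon$. Let $\theta\to0$, then $j\to\infty$, and then $\varepsilon\to0$. Part a) shows that $\tilde\xi$ is efficient. ∎

#### A.1.3 Proof of Theorem 3

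We combine Assouad's method with a random series of perturbations. This device for obtaining one fixed unfavorable model is familiar from nonparametric regression (Györfi, Kohler, Krzyżak, and Walk, 2002, Chapter 3).

*Construction.* Take a subsequence $(N_\nu,T_\nu)$ with $N_\nu\le C_0T_\nu^\kappa$. Put

$$h_\nu=1/\lceil T_\nu^{1/(2s)}\rceil,\qquad M_\nu=\lceil T_\nu^{1/(2\beta)}\rceil,\qquad \tau_\nu=c_0h_\nu^sM_\nu^{-1/2},$$

where $c_0\in(0,1)$ is chosen below. Thin the subsequence so that $h_{\nu+1}\le h_\nu/2$. In case (i), $M_\nu=1$, and we let $\mathcal L_\nu=\{1\}$. In case (ii), we also require $M_1\ge d+1$ and $M_{\nu+1}\ge2M_\nu$, and we let $\mathcal L_\nu=\{M_\nu+1,\dots,2M_\nu\}$. We may take $T_1$ as large as we wish. Note that

$$4^{-s}\le T_\nu h_\nu^{2s}\le1,\qquad N_\nu h_\nu^d\le C_0M_\nu. \tag{5}$$

Let $\alpha_i$ be uniform on $A=[0,1]^d$, and let $U=(-1,2)^d$. Fix a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)^d$. At stage $\nu$, partition $A$ into cubes $Q$ of side $h_\nu$, and let $\phi_Q$ be $\phi$ translated and rescaled to $Q$. For signs $\omega=(\omega_{\nu Ql})$ and the unit vectors $e_l$ of $\ell^2$, define

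$$g_\nu(\alpha)=\tau_\nu\sum_Q\sum_{l\in\mathcal L_\nu}\omega_{\nu Ql}\,\phi_Q(\alpha)\,e_l,\qquad g=\sum_\nu g_\nu.$$

Let $P_\alpha$ be the centered stationary Gaussian law with unit variance and autocorrelations

$$(\rho_l(\alpha))_{l\ge1}=g(\alpha)+\frac1{16d}\sum_{k=1}^d\alpha^{(k)}e_{k+1},$$

where $\alpha^{(k)}$ is the $k$-th coordinate of $\alpha$. For large $T_1$, the function $f_\alpha(\lambda)=1+2\sum_l\rho_l(\alpha)\cos(l\lambda)$ takes values in $[1/2,3/2]$. The law thus exists, and its covariance matrices have eigenvalues in this interval.

*Verification of the assumptions.* For each $k$, $\|D^kg_\nu\|\le C_kh_\nu^{s-k}$. Let $p=\lfloor s\rfloor$. Since $0<s-p<1$,

$$\|D^pg(\alpha)-D^pg(\alpha')\|\le C\sum_\nu\min\big(h_\nu^{s-p},\,|\alpha-\alpha'|h_\nu^{s-p-1}\big)\le C|\alpha-\alpha'|^{s-p}.$$

Hence $\xi$ and the characteristic functions are $C^s$. Lags $2,\dots,d+1$ identify $\alpha$.

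The series $\sum_\nu h_\nu^{s-1}M_\nu^{1/2}$ converges, so the autocorrelation sequence is continuously differentiable in $\alpha$ as an element of $\ell^1$. The matrices $\mathcal I_T/T$ are therefore bounded. They converge to Whittle's matrix $\mathcal I(\alpha)$, which is one half of the average of $\nabla f_\alpha\nabla f_\alpha^\top/f_\alpha^2$ over $\lambda$. This matrix is continuous. Parseval's identity at lags $2,\dots,d+1$ bounds its smallest eigenvalue below by a positive constant that depends only on $d$. The score consists of centered Gaussian quadratic forms, so $E_\alpha|S_T|^4\le CT^2$. This verifies Assumption 4.

For a Gaussian process, the strong mixing coefficient is at most the largest correlation between linear functions of the past and the future (Kolmogorov and Rozanov, 1960). At lag $k$, this is at most $2\sum_{l\ge k}|\rho_l|$. In case (i), this sum vanishes for $k>d+1$. In case (ii), it is at most $Ck^{1/2-\beta}$, so Assumption 2 holds for large $\delta$ because $\beta>5/2$. In case (ii), we also have $\sum_{l>M}\rho_l^2\le CM^{-2\beta}$. Lemma 1 gives Assumption 3.a.

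*Lower bound.* For a given estimator, define the truncated risk at $(N_\nu,T_\nu)$ by

$$L_\nu(\omega)=\frac{T_\nu}{N_\nu}\sum_i\sum_Q\sum_{l\in\mathcal L_\nu}E\Big[\mathbf 1(\alpha_i\in Q)\min\big\{(\check\xi_{il}-\xi_{il})^2,\ \tau_\nu^2\phi_Q(\alpha_i)^2\big\}\Big].$$

By (5), $L_\nu(\omega)\le c_0^2$.

Fix $i$ and a value $\alpha_i\in Q$, and reverse the single sign $\omega_{\nu Ql}$. Only the units in $Q$ are affected. The covariance matrix of each changes by at most $8T_\nu\tau_\nu^2$ in squared Frobenius norm. By the Gaussian divergence formula, convexity, and (5), the Kullback–Leibler divergence between the two laws of the panel given $\alpha_i$ is at most

$$C(1+N_\nu h_\nu^d)T_\nu\tau_\nu^2\le C(1+C_0)c_0^2,$$

with an absolute constant $C$. By Pinsker's inequality, we can choose $c_0$, depending only on $C_0$, so that the total variation distance is at most $1/2$.

The two values of $\xi_{il}$ differ by $2\tau_\nu\phi_Q(\alpha_i)$. The two truncated losses therefore always sum to at least $\tau_\nu^2\phi_Q(\alpha_i)^2$, and the average of their expectations is at least a quarter of this amount. Averaging over independent uniform signs gives

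$$E_\omega L_\nu(\omega)\ge\frac14T_\nu M_\nu\tau_\nu^2\int\phi^2\ \ge\ 4^{-s-1}c_0^2\int\phi^2=:c_*>0.$$

Since $L_\nu$ is bounded, the reverse Fatou lemma gives one $\omega$ with $\limsup_\nu L_\nu(\omega)\ge c_*$.

If the estimator were efficient in this model, (1) would imply

$$\limsup_\nu L_\nu(\omega)\le E\sum_{l\notin\{2,\dots,d+1\}}v_l(\alpha_i)\le C\sup_\alpha\|Dg(\alpha)\|^2\le Ch_1^{2(s-1)}.$$

Neither this $C$ nor $c_*$ depends on $T_1$ or $\omega$. Choosing $T_1$ large at the outset gives a contradiction. ∎

#### A.1.4 Proof of Theorem 4

Let $\Delta^{(1)}_{il}$ and $\Delta^{(2)}_{il}$ be the analogs of $\Delta_{il}$ for the two subpanels, and put $W_i^0=(\Delta^{(1)}_{il}-\Delta^{(2)}_{il})^2/2$. Theorem 2 and stationarity give $E|W_i-W_i^0|\to0$.

Given $\alpha_i$, the two variables are centered, have uniformly integrable squares, and depend on blocks at least $\sqrt T$ periods apart. Truncation and mixing show that their covariance tends to zero. Thus $E(W_i^0\mid\alpha_i)\to v_l(\alpha_i)$, and these conditional expectations are uniformly bounded. For $K>0$, put

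$$Z_i=\min(W_i^0,K)-E[\min(W_i^0,K)\mid\alpha_i].$$

Uniform integrability and dominated convergence give

$$\lim_{K\to\infty}\limsup E|W_i-v_l(\alpha_i)-Z_i|=0.$$

Averaging within groups is a contraction for the norm $N^{-1}\sum_i|\cdot|$. It therefore suffices to treat $v_l(\alpha_i)$ and $Z_i$ separately.

By Lemma 4 and Tietze's extension theorem, $v_l(\alpha)=\bar v(x(\alpha))$ for a bounded continuous function $\bar v$ on $\mathbb R^J$. Eventually $q\ge J$. Evaluate $\bar v$ at the first $J$ coordinates of the center of unit $i$'s cube. The result is constant within groups and differs from $v_l(\alpha_i)$ by $o(1)$ in $L^1$. Hence the group average of $v_l(\alpha_{i'})$ also differs from $v_l(\alpha_i)$ by $o(1)$ in $L^1$.

The group averages of $Z$ have norm $N^{-1}\sum_Q|\sum_{i\in Q}Z_i|$. Suppose that we instead assign units to cubes by the conditional expectations of their time averages given $\alpha_i$. Each average has conditional variance at most $Cq/T$. Because of the random shift, a given unit changes cube with probability at most $Cq^{5/2}/\sqrt T$. Under the new assignment, the $Z_i$ are independent and centered given the effects and the shift. There are at most $(2q+1)^q=o(N)$ cubes, so the expected norm is at most

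$$CKq^{5/2}/\sqrt T+K\big((2q+1)^q/N\big)^{1/2}\to0.$$

Symmetry across units proves the first claim. The second follows from the first, (1), and the central limit theorem for the score. ∎

### A.2 Technical lemmas

We use three known inequalities for strong mixing. Suppose that $\mathcal G$ and $\sigma(Z)$ have mixing coefficient at most $a$. For $1\le p\le r$, McLeish (1975, Lemma 2.1) gives

$$\|E(Z\mid\mathcal G)-EZ\|_p\le6\,a^{1/p-1/r}\|Z\|_r. \tag{6}$$

For $\mathcal G$-measurable $Z'$ and $1/p+1/r<1$, Davydov (1968) gives $|\operatorname{Cov}(Z,Z')|\le12\,a^{1-1/p-1/r}\|Z\|_p\|Z'\|_r$.

Finally, let $z_t$ be centered and stationary with mixing coefficients at most $a(k)$, where we take $a(0)=1$. For even $p$ and $p<r\le\infty$, Rio (2017, Theorem 2.2) and Hölder's inequality give

$$E\Big|\sum_{t=1}^mz_t\Big|^p\le C_p\|z_1\|_r^p\Big[\Big(m\sum_{k<m}a(k)^{1-2/r}\Big)^{p/2}+m\sum_{k<m}(k+1)^{p-2}a(k)^{1-p/r}\Big]. \tag{7}$$

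**Lemma 1.** *Suppose that Assumption 2 holds. If autocorrelations are included in $\xi$, suppose also that $\gamma_0(\alpha)$ is bounded away from zero. Then Assumption 3.a holds in Examples 1–3.*

*Proof.* For the mean and for Example 3, apply (7) directly. For the other cases, let $w_t=y_t-\mu$, $\eta=\delta/(8+\delta)$, and $k\le m/2$. By (7), an average of at least $m/2$ consecutive values of $w_t$ has fourth and eighth moments at most $Cm^{-2}$. Write

$$\hat\gamma_k-\gamma_k=\frac1{m-k}\sum_{t=k+1}^m(w_tw_{t-k}-\gamma_k)+R_k.$$

The remainder is a sum of three products of two such averages. Thus $\|R_k\|_2\le C/m$ and $\|R_k\|_4\le C/\sqrt m$.

For $0\le t\le k$, separating $w_0$ from the other three factors gives $|E\,w_0w_kw_tw_{t+k}|\le Ca(t)^\eta$, and we also have $\gamma_k^2\le Ca(t)^\eta$. For $t>k$, $|\operatorname{Cov}(w_0w_k,w_tw_{t+k})|\le Ca(t-k)^\eta$. The leading term thus has variance at most $C/m$, uniformly in $k$. The product process has mixing coefficient at most $a(\max(t-k,0))$ at lag $t$. By (7) with $p=4$ and $r=4+\delta/2$, the leading term has fourth moment at most $C(k+1)^2/m^2$.

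For autocorrelations, put $D=|\hat\gamma_k-\gamma_k|+|\hat\gamma_0-\gamma_0|$. Since $|\hat\rho_k|\le2$ and $\gamma_0$ is bounded below, $|\hat\rho_k-\rho_k|\le CD$. For the same reasons, the error in the linear expansion of $\hat\rho_k$ is at most $CD^2$. The three bounds follow. ∎

**Lemma 2.** *Suppose that Assumptions 1, 2, and 3.a hold. Let $\mathcal G_i$ be generated by $\alpha_i$ and the observations of unit $i$ up to some date. Let $\hat\xi_{il}$, $l\le m/2$, use a block of sufficiently large length $m$ that starts at least $m$ periods later. Then $\hat\xi_{il}-\xi_{il}=u_{il}+r_{il}$, where both terms depend only on unit $i$ and*

$$E(u_{il}\mid\mathcal G_i)=0,\qquad E(u_{il}^2\mid\mathcal G_i)\le\frac{2B}m,\qquad Er_{il}^2\le\frac{Cl}{m^2}.$$

*Proof.* Work conditionally on $\alpha_i$ and omit subscripts. Let $e=\hat\xi-\xi$, $V=E(e^2\mid\mathcal G)$, and

$$u=\big(e-E(e\mid\mathcal G)\big)\mathbf 1(V\le2B/m),\qquad r=e-u.$$

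The first two claims are immediate. Because $EV\le B/m$, we have $V\le2(V-EV)$ whenever $V>2B/m$. Apply (6) to $e$ with exponents $(2,4)$ and to $e^2$ with exponents $(1,2)$. This gives

$$Er^2\le(Ee)^2+\|E(e\mid\mathcal G)-Ee\|_2^2+2E|V-EV|\le\frac{B^2}{m^2}+Ca(m)^{1/2}\|e\|_4^2.$$

Assumption 2 and monotonicity imply $a(m)\le Cm^{-2}$. Assumption 3.a gives $\|e\|_4^2\le Cl/m$. ∎

For a vector $\psi$ of trigonometric polynomials, let $\Omega_\psi(\alpha)$ be its long-run covariance matrix under $P_\alpha$. This matrix is continuous on $A$. Indeed, products of trigonometric polynomials are trigonometric polynomials, so each autocovariance is continuous, and the series of autocovariances converges uniformly by mixing. Matrix inequalities below are in the positive semidefinite order.

**Lemma 3.** *Suppose that Assumptions 2 and 4 hold. For every $\alpha_0\in A$ and $\varepsilon>0$, there is an $\mathbb R^d$-valued trigonometric polynomial $\psi$ such that the Jacobian of $\alpha\mapsto E_\alpha\psi$ at $\alpha_0$ is $\mathrm{Id}$ and*

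$$\Omega_\psi(\alpha_0)\le\mathcal I(\alpha_0)^{-1}+\varepsilon\,\mathrm{Id}.$$

*Proof.* All quantities are evaluated at $\alpha_0$. Fix a small $\theta>0$ and let $Z_L=S_L/\sqrt L$. By uniform integrability, there is $K$ such that $\|Z_L\mathbf 1(|Z_L|>K)\|_2\le\theta/2$ for all $L$.

For each $L$, there is a trigonometric polynomial $\varphi$ of $L$ observations with

$$|\varphi|\le K,\qquad\|\varphi-Z_L\|_2\le\theta.$$

To obtain it, approximate $Z_L\mathbf 1(|Z_L|\le K)$ in $L^2$ by a continuous function with compact support and values in the ball of radius $K$. Extend this function periodically from a cube of probability close to one, choosing the period so that the Fourier frequencies are rational. Its Fejér means converge uniformly and remain in the ball.

By Assumption 4.c, the Jacobian of $E_\alpha\varphi$ is

$$G=E\varphi S_L^\top=\sqrt L\big(\mathcal I+O(\theta)+o(1)\big)\qquad\text{as }L\to\infty.$$

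Let $\ell=\lceil\sqrt L\rceil$. Split a sum of time shifts of $\varphi$ into $L+\ell$ subsums according to the date modulo $L+\ell$. Within each subsum, the windows are separated by at least $\ell$ periods. Minkowski's and Davydov's inequalities give

$$\Omega_\varphi\le(L+\ell)\Big(\operatorname{Var}\varphi+CK^2\sum_{k\ge1}a(k\ell)\,\mathrm{Id}\Big)\le L\big(\mathcal I+(C\theta+o(1))\,\mathrm{Id}\big).$$

Choose $\theta$ small and then $L$ large. The matrix $G$ is then invertible, and $\psi=G^{-1}\varphi$ has the required properties. ∎

**Lemma 4.** *Suppose that Assumptions 2 and 4 hold, and let $\varepsilon>0$. There are an integer $J$ and a compactly supported $C^s$ map $F:\mathbb R^J\to\ell^2$ with the following properties. The map $x(\alpha)=E_\alpha(b_1,\dots,b_J)^\top$ is injective on $A$. If $X$ is the average of $(b_1,\dots,b_J)^\top$ over $n$ consecutive dates for unit $i$, then*

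$$\limsup_{n\to\infty}n\,E\|F(X)-\xi_i\|^2\le\mathcal V+\varepsilon.$$

*Proof.* Fix $\theta>0$. By Lemma 3, continuity, the inverse function theorem, and compactness, there are finitely many open sets $U_\nu\subset U$ that cover $A$, and trigonometric polynomials $\psi_\nu$, with two properties. First, $g_\nu(\alpha)=E_\alpha\psi_\nu$ is a $C^s$ diffeomorphism from $U_\nu$ onto an open set. Second, on $U_\nu\cap A$,

$$(Dg_\nu)^{-1}\,\Omega_{\psi_\nu}\,(Dg_\nu)^{-\top}\le\mathcal I^{-1}+\theta\,\mathrm{Id}. \tag{8}$$

Distinct points in the same $U_\nu$ are separated by $g_\nu$. The remaining pairs form the compact set $(A\times A)\setminus\bigcup_\nu(U_\nu\times U_\nu)$. Each such pair is separated by some $E_\alpha b_k$, because characteristic functions at rational frequencies determine a law. By compactness, finitely many $b_k$ suffice. We can therefore choose $J$ so that $x$ is injective on $A$ and $\psi_\nu=H_\nu(b_1,\dots,b_J)^\top$ for some matrices $H_\nu$.

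The open sets

$$O_\nu=\{z\in\mathbb R^J:H_\nu z\in g_\nu(U_\nu)\}\setminus x(A\setminus U_\nu)$$

cover $x(A)$. For $\alpha\in A$, $x(\alpha)\in O_\nu$ implies $\alpha\in U_\nu$. Choose smooth functions $\chi_\nu\ge0$ with compact support in $O_\nu$ that sum to one near $x(A)$. Define

$$F(z)=\sum_\nu\chi_\nu(z)\,\xi\big(g_\nu^{-1}(H_\nu z)\big).$$

This map is $C^s$, has compact support, and satisfies $F(x(\alpha))=\xi(\alpha)$ on $A$. The derivatives of the $\chi_\nu$ sum to zero on $x(A)$, so

$$DF(x(\alpha))=\sum_\nu\chi_\nu(x(\alpha))\,\dot\xi(\alpha)\,(Dg_\nu(\alpha))^{-1}H_\nu.$$

Convexity of the squared norm and (8) yield

$$\lim_{n\to\infty}n\,E_\alpha\big\|DF(x(\alpha))(X-x(\alpha))\big\|^2\le\sum_lv_l(\alpha)+\theta\sum_l|\nabla\xi_l(\alpha)|^2.$$

The sequence on the left is bounded uniformly in $\alpha$ and $n$. The Taylor remainder of $F$ is at most $C|X-x(\alpha)|^{\min(s,2)}$. By (7), its second moment is $O(n^{-\min(s,2)})=o(1/n)$, uniformly in $\alpha$. Integrating over $\alpha$ and taking $\theta$ small proves the lemma. ∎
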